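# NONLINEAR ICA WITH VOLUME-PRESERVING MIXING: A SHORT PROOF AND THE EXACT RANGE OF IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinear ICA asks when independent sources can be recovered from a nonlinear mixture. The main theorem of Yang et al. (2022) states that, if the mixing function preserves volume, two classes of data suffice for any number $n$ of sources. **This theorem cannot be proved at full strength, because it is false for every $n\ge 3$.** We give a short proof of the correct statement: in their framework, the sources are identifiable if and only if the inverse-variance vectors of the classes span $\mathbb R^n$. The proof of sufficiency uses no derivatives and rests on the fact that disjoint hyperplanes are parallel. It covers the original theorem for $n\le2$, with weaker hypotheses and a stronger conclusion. We also determine exactly what the original hypotheses imply in every dimension.

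## 1 INTRODUCTION

Independent component analysis (ICA) seeks to recover independent sources from an observed mixture. Linear mixtures are well understood (Comon, 1994), whereas general nonlinear mixtures are unidentifiable (Hyvärinen & Pajunen, 1999). Observing a class label can restore identifiability, but the standard results need a number of classes that grows with the number of sources (Hyvärinen et al., 2019; Khemakhem et al., 2020).

Yang et al. (2022) proposed to avoid this cost by requiring the mixing function to preserve volume. Their Theorem 1 asserts that two concentric Gaussian classes are then enough. Its proof combines a second-order Taylor expansion with the uniqueness of the singular value decomposition (SVD).

That argument is valid at only one point of the source space, and the theorem fails in general (see Buchholz, 2023, and Section 2.2). We therefore look for the strongest correct statement and a simple proof of it. **This paper makes three contributions:**

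1) We prove identifiability whenever the inverse-variance vectors span $\mathbb R^n$ (Theorem 1). The proof consists of two short lemmas and needs no Taylor expansion, Jacobian or SVD. For $n\le2$ it gives both theorems of Yang et al. at once.

2) We show that the spanning condition is necessary, coordinate by coordinate (Theorem 2). This uses a known flow technique and gives a self-contained counterexample to the original theorem for every $n\ge3$.

3) We describe all solutions under the unchanged two-class hypotheses (Theorem 3). The sources must be Gaussian, and they are recovered along the coordinate axes through the center.

## 2 BACKGROUNDS

In this section, we recall the closest results and indicate which ideas we borrow.

### 2.1 Existing Identifiability Results

The usual first step is to note that independence makes log-densities additive, and to combine classes linearly so as to isolate sufficient statistics (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Our Lemma 1 is a version of this step.

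The closest relative of our Theorem 1 is due to Khemakhem et al. (2020, Theorems 1 and 3). It treats exponential families with one non-monotone statistic per source, using $n+1$ classes and a continuously differentiable mixing function that need not preserve volume. Sorrenson et al. (2020) recover Gaussian sources up to point-wise affine maps from $2n+1$ classes. In our setting volume preservation saves one class, and Lemma 2 replaces differentiation.

Yang et al. (2022, Theorem 2) and Zheng et al. (2022, Corollary 1) pass from point-wise maps to linear ones by assuming Gaussian sources. We do not need that assumption.

### 2.2 Existing Obstructions to Identifiability

Buchholz et al. (2022) used flows of divergence-free vector fields to show that volume-preserving ICA without labels is unidentifiable. Buchholz (2023) reported an error in earlier identifiability proofs and extended the flow technique to refute an earlier result. We understand that result to be the theorem considered here, although we have not compared the full text of his note with ours. We claim no priority for the error, for the failure of the theorem, or for the flow technique.

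Our particular vector field is classical. For $n=3$ it gives Euler's rigid-body equations (see Nambu, 1973), and for general $n$ it is a form of the system of Fairlie (1987).

With few classes one can still identify the Jacobian at the center of the Gaussians. This is what the argument of Yang et al. establishes, and Montagna (2026) proves such a result with three environments and no volume constraint. Theorem 3 extends the former result from one point to entire axes and to the source distribution.

## 3 THE NONLINEAR ICA FRAMEWORK

We use the framework of Yang et al., allowing any number of classes $\mathbf u^{(1)},\dots,\mathbf u^{(m)}$.

### 3.1 Definition of Generative Model

Given the class, the sources $\mathbf s\in\mathbb R^n$ have a factorial density, and we observe their image under a mixing function:

$$p(\mathbf s|\mathbf u)=\prod_{j=1}^n p_j(s_j|\mathbf u),\qquad \mathbf x=\mathbf f(\mathbf s).\tag{1}$$

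Here $\mathbf f$ is a homeomorphism from $\mathbb R^n$ onto a Riemannian manifold $\mathcal M$. It is *volume-preserving*, meaning that every Borel set has the same volume as its image.

### 3.2 Definition of Estimating Model

The estimating function is a volume-preserving homeomorphism $\mathbf g:\mathcal M\to\mathbb R^n$ such that $\mathbf z=\mathbf g(\mathbf x)$ has conditional density

$$q(\mathbf z|\mathbf u)\propto\exp\Big(-\sum_{i=1}^n\frac{(z_i-\mu_i(\mathbf u))^2}{2\sigma_i(\mathbf u)^2}\Big).\tag{2}$$

Write $\mathbf h=\mathbf g\circ\mathbf f$. Yang et al. express volume preservation through unit Jacobian determinants. Their condition implies ours, because $\operatorname{vol}\mathbf h(E)=\int_E|\det J_{\mathbf h}|$ for every injective differentiable map $\mathbf h$ and Borel set $E$ (Rudin, 1987, Theorem 7.26). The same formula applies to $\mathbf f$ and $\mathbf g$ in charts.

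## 4 THEORETICAL ANALYSIS

The hypotheses of Yang et al. are the following:

(i) $\mathbf f$ and $\mathbf g$ are twice differentiable, with Jacobian determinants $\pm1$.

(ii) All classes have the same mean $\boldsymbol\mu$.

(iii) $m=2$, and the $n$ ratios $\sigma_i(\mathbf u^{(2)})/\sigma_i(\mathbf u^{(1)})$ are distinct.

Their Theorem 1 asserts that $\mathbf h$ is then a point-wise transformation composed with a permutation. Their Theorem 2 adds that this transformation is linear when the sources are Gaussian.

Under (ii) we translate $\mathbf z$ and $\mathbf s$, once and for all, so that

$$\boldsymbol\mu=\mathbf 0,\qquad \mathbf h(\mathbf 0)=\mathbf 0.\tag{3}$$

Thus "linear" means affine in the original coordinates. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and put

$$\boldsymbol\lambda^{(k)}=\big(\sigma_1(\mathbf u^{(k)})^{-2},\dots,\sigma_n(\mathbf u^{(k)})^{-2}\big),\qquad V=\operatorname{span}\{\boldsymbol\lambda^{(1)},\dots,\boldsymbol\lambda^{(m)}\}.$$

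**Theorem 1 (identifiability)** *Consider a model given by Eq. 1–Eq. 2 that satisfies (ii). If $\mathbf e_i\in V$, then $z_i$ is a function of a single source. If $V=\mathbb R^n$, then $\mathbf g\circ\mathbf f$ is a point-wise linear transformation composed with a permutation.*

**Remarks.** The proof is in Appendix A. For $n=2$, condition (iii) says exactly that $\boldsymbol\lambda^{(1)}$ and $\boldsymbol\lambda^{(2)}$ are linearly independent. For $n=1$ we always have $V=\mathbb R$. Hence both theorems of Yang et al. hold for $n\le2$, even without (i) and without assuming Gaussian sources.

The conditions on $V$ cannot be weakened:

**Theorem 2 (unidentifiability)** *For any Gaussians as in Eq. 2 that satisfy (ii), there is a model with Gaussian sources, satisfying (i), in which every $z_i$ with $\mathbf e_i\notin V$ depends on all $n$ sources.*

**Remarks.** The proof is in Appendix B. Under (iii), a nonzero vector of $V$ has at most one zero entry, so for $n\ge3$ no $\mathbf e_i$ lies in $V$. Both theorems of Yang et al. therefore fail for every $n\ge3$ and every admissible choice of variances. More generally, the least number of concentric classes that can guarantee identifiability is exactly $n$.

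For a concrete example, take $\boldsymbol\lambda^{(1)}=(1,1,1)$ and $\boldsymbol\lambda^{(2)}=(1,2,3)$. The flow of

$$\dot z_1=z_2z_3,\qquad \dot z_2=-2z_1z_3,\qquad \dot z_3=z_1z_2$$

preserves volume, $z_1^2+z_2^2+z_3^2$ and $z_1^2+2z_2^2+3z_3^2$. So it preserves both Gaussians while mixing the coordinates.

The gap in the original proof is as follows. For $j\ne l$, differentiating the log-density gives

$$\sum_i\lambda_i^{(k)}\big(\partial_jh_i\,\partial_lh_i+(h_i-\mu_i)\,\partial_j\partial_lh_i\big)=0.$$

Eq. 20 of Yang et al. omits the second term. Their derivation sets $\mathbf h(\mathbf s_0)=\mathbf 0$ at an arbitrary point $\mathbf s_0$ and also sets $\boldsymbol\mu=\mathbf 0$. These normalizations are compatible only at $\mathbf s_0=\mathbf h^{-1}(\boldsymbol\mu)$.

Finally, we keep the original hypotheses and give their exact consequence.

**Theorem 3 (indeterminacy with two classes)** *Consider a model given by Eq. 1–Eq. 2 that satisfies (i)–(iii), with $n$ arbitrary. Then $\mathbf g\circ\mathbf f=\boldsymbol\psi\circ A$, where:*

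*(a) $A$ is a point-wise linear transformation composed with a permutation, and $|\det A|=1$;*

*(b) $\boldsymbol\psi$ is a twice differentiable volume-preserving homeomorphism of $\mathbb R^n$ that fixes every point of the coordinate axes and satisfies $q(\boldsymbol\psi(\mathbf z)|\mathbf u^{(k)})=q(\mathbf z|\mathbf u^{(k)})$ for $k=1,2$.*

*In particular, the sources are Gaussian, with density $q(A\mathbf s|\mathbf u^{(k)})$. Conversely, every such $\boldsymbol\psi\circ A$ arises from a model satisfying (i)–(iii).*

**Remarks.** The proof is in Appendix C. The original theorem amounts to the claim that $\boldsymbol\psi$ is the identity. By (b), moving one latent variable while holding the others at their means changes exactly one source. Such latent traversals therefore cannot reveal the remaining mixing.

## 5 CONCLUSION

With volume-preserving mixing and concentric Gaussian classes, identifiability is equivalent to a spanning condition on the inverse variances. Sufficiency follows from additivity and connectedness alone. The two-class theorem of Yang et al. holds precisely for $n\le2$. In higher dimensions, two classes determine the source distribution and the axes up to scaling and permutation, but not the sources themselves. We have not addressed classes with different means.

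## A PROOF OF THE IDENTIFIABILITY THEOREM

The manifold enters only through $\mathbf h=\mathbf g\circ\mathbf f$, which is a volume-preserving homeomorphism of $\mathbb R^n$. Throughout the appendices we assume (ii) and Eq. 3, and write $Q_{\mathbf a}(\mathbf z)=\sum_i a_iz_i^2$.

### A.1 Lemmas on Euclidean Space

**Lemma 1** *For all $\mathbf a\in V$ and $\mathbf s\in\mathbb R^n$,*

$$Q_{\mathbf a}(\mathbf h(\mathbf s))=\sum_{j=1}^nQ_{\mathbf a}(\mathbf h(s_j\mathbf e_j)).\tag{4}$$

**Proof** By linearity we may take $\mathbf a=\boldsymbol\lambda^{(k)}$. Since $\mathbf h$ preserves volume, the continuous function

$$\rho(\mathbf s)=q(\mathbf h(\mathbf s)|\mathbf u^{(k)})=\rho(\mathbf 0)\,e^{-Q_{\mathbf a}(\mathbf h(\mathbf s))/2}$$

is a density of the sources in class $k$. By Eq. 1 it is almost everywhere a product of univariate functions. Hence

$$\rho(\mathbf s)\rho(\mathbf t)^{n-1}=\prod_j\rho(t_1,\dots,t_{j-1},s_j,t_{j+1},\dots,t_n)$$

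for almost all $(\mathbf s,\mathbf t)$, and by continuity for all. Set $\mathbf t=\mathbf 0$ and take logarithms. □

**Lemma 2** *Let $F:\mathbb R^n\to\mathbb R$ be continuous and take both signs. If $F(\mathbf s)^2=\sum_jF(s_j\mathbf e_j)^2$ for all $\mathbf s$, then $F$ depends on only one coordinate.*

**Proof** Call the hyperplane $\{s_j=t\}$ *active* if $F(t\mathbf e_j)\ne0$. By hypothesis, $\{F\neq0\}$ is the union of the active hyperplanes. Each of them is connected, so $F$ has constant sign on it, and both signs occur.

Any positive active hyperplane is disjoint from any negative one, hence parallel to it. So all active hyperplanes are parallel, say to $\{s_j=0\}$. This gives $F(\mathbf s)^2=F(s_j\mathbf e_j)^2$. When this value is nonzero, $\mathbf s$ and $s_j\mathbf e_j$ lie on the same active hyperplane, so the signs agree. Thus $F(\mathbf s)=F(s_j\mathbf e_j)$ everywhere. □

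### A.2 Theorem on Riemannian Manifold

**Proof of Theorem 1** Let $\mathbf e_i\in V$. The function $h_i$ takes both signs because $\mathbf h$ is onto. By Lemma 1 with $\mathbf a=\mathbf e_i$, Lemma 2 applies to $h_i$. So $h_i(\mathbf s)=\phi_i(s_{\pi(i)})$ for some index $\pi(i)$.

If $V=\mathbb R^n$, this holds for every $i$. Since $\mathbf h$ is injective, every source must appear, so $\pi$ is a permutation. This is the conclusion of Theorem 1 of Yang et al.

For linearity, note that each $\phi_i$ is continuous and injective, hence monotone, and $\phi_i(0)=0$. Comparing the volume of a box with a corner at $\mathbf 0$ to that of its image gives $\prod_i|\phi_i(t_i)|=\prod_i|t_i|$ for all $\mathbf t$. Setting all but one coordinate equal to $1$ shows that $|\phi_i(t)|$ is proportional to $|t|$. By monotonicity, $\phi_i$ is linear. □

**Remark:** Lemma 1 only needs $q(\mathbf h(\mathbf s)|\mathbf u)$ to be a product almost everywhere. This still holds when $|\det J_{\mathbf h}(\mathbf s)|=\prod_jw_j(s_j)>0$. So Theorem 1, apart from linearity, also covers the non-volume-preserving class in Appendix B of Yang et al.

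## B A CLASS OF SPURIOUS SOLUTIONS

**Proof of Theorem 2** For each $i$ with $\mathbf e_i\notin V$, the set $\{\mathbf c\in V^\perp:c_i=0\}$ is a proper subspace of $V^\perp$. Finitely many proper subspaces cannot cover $V^\perp$, so we can choose $\mathbf c\in V^\perp$ with $c_i\ne0$ for all these $i$. Define

$$X_i(\mathbf z)=c_i\prod_{l\ne i}z_l,\qquad i=1,\dots,n.$$

Then $\operatorname{div}\mathbf X=0$, and for every $\mathbf a\in V$,

$$\nabla Q_{\mathbf a}\cdot\mathbf X=2(\mathbf a\cdot\mathbf c)\prod_lz_l=0.$$

Trajectories thus stay in the compact level sets of $Q_{\boldsymbol\lambda^{(1)}}$. So the flow $\Phi_t$ of $\mathbf X$ exists for all $t$ and consists of smooth diffeomorphisms. Liouville's formula,

$$\partial_t\det J_{\Phi_t}=\big((\operatorname{div}\mathbf X)\circ\Phi_t\big)\det J_{\Phi_t},$$

gives $\det J_{\Phi_t}=1$. As $\Phi_t$ also preserves each $Q_{\boldsymbol\lambda^{(k)}}$, it preserves each Gaussian distribution $q(\cdot|\mathbf u^{(k)})$.

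Hence $\mathcal M=\mathbb R^n$, $p=q$, $\mathbf f=\mathrm{id}$ and $\mathbf g=\Phi_t$ define a model satisfying (i). At the point $\mathbf 1=(1,\dots,1)$ we have $J_{\Phi_t}(\mathbf 1)=I+tJ_{\mathbf X}(\mathbf 1)+O(t^2)$, that is,

$$\partial_ih_i(\mathbf 1)=1+O(t^2),\qquad \partial_jh_i(\mathbf 1)=tc_i+O(t^2)\quad(j\ne i).$$

For small $t\neq0$, every $h_i$ with $c_i\ne0$ therefore depends on all the sources. □

## C THE INDETERMINACY WITH TWO CLASSES

**Proof of Theorem 3** Theorem 1 covers $n=1$, so let $n\ge2$. Fix $i$ and put

$$\mathbf b=\boldsymbol\lambda^{(2)}-\frac{\lambda_i^{(2)}}{\lambda_i^{(1)}}\boldsymbol\lambda^{(1)}\in V,\qquad R=Q_{\mathbf b}.$$

By (iii), $b_i$ is the only zero entry of $\mathbf b$. So the set of critical points of $R$ is the axis $\mathbb R\mathbf e_i$.

*Step 1: axes map to axes.* Since $J_{\mathbf h}$ is invertible, the critical set of $R\circ\mathbf h$ is $C=\mathbf h^{-1}(\mathbb R\mathbf e_i)$. This set is closed, contains $\mathbf 0$, and is homeomorphic to a line. By Lemma 1, $\partial_j(R\circ\mathbf h)$ depends only on $s_j$, so $C=C_1\times\dots\times C_n$. Each $C_j$ is therefore a closed interval containing $0$.

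Removing a point disconnects a line, but does not disconnect a product of intervals with at least two nondegenerate factors. So exactly one $C_j$ differs from $\{0\}$. Being a closed interval homeomorphic to a line, it equals $\mathbb R$. Thus $C$ is a coordinate axis.

Different $i$ give different axes. After relabeling the sources, we have $\mathbf h(t\mathbf e_i)=\phi_i(t)\mathbf e_i$ for every $i$, with $\phi_i$ monotone.

*Step 2: $\phi_i$ is linear.* Let $\mathbf v$ satisfy $v_i=0$. Since $R(\mathbf h(t\mathbf e_i))=0$, Lemma 1 gives

$$R(\mathbf h(t\mathbf e_i+\varepsilon\mathbf v))=R(\mathbf h(\varepsilon\mathbf v)).$$

Both sides involve only the $h_l$ with $l\neq i$, which vanish on $\mathbb R\mathbf e_i$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ yields $R(J_{\mathbf h}(t\mathbf e_i)\mathbf v)=R(J_{\mathbf h}(\mathbf 0)\mathbf v)$. Equivalently,

$$B(t)^\top D\,B(t)=B(0)^\top D\,B(0),$$

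where $B(t)$ is $J_{\mathbf h}(t\mathbf e_i)$ with row and column $i$ deleted, and $D=\operatorname{diag}(b_l)_{l\ne i}$ is invertible. Hence $|\det B(t)|$ is constant.

Column $i$ of $J_{\mathbf h}(t\mathbf e_i)$ is $\phi_i'(t)\mathbf e_i$, so $|\phi_i'(t)|\,|\det B(t)|=1$. Thus $|\phi_i'|$ is constant, and monotonicity gives $\phi_i(t)=\alpha_it$ for a constant $\alpha_i$.

*Step 3: factorization.* Let $A=J_{\mathbf h}(\mathbf 0)=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, so that $|\det A|=1$. For every $\mathbf a\in V$, Lemma 1 now reads

$$Q_{\mathbf a}(\mathbf h(\mathbf s))=\sum_ja_j\alpha_j^2s_j^2=Q_{\mathbf a}(A\mathbf s).$$

So $\boldsymbol\psi=\mathbf h\circ A^{-1}$ has the properties in (b), and the source density is $q(\mathbf h(\mathbf s)|\mathbf u^{(k)})=q(A\mathbf s|\mathbf u^{(k)})$. Undoing the relabeling supplies the permutation in (a).

For the converse, take $\mathcal M=\mathbb R^n$, $\mathbf f=\mathrm{id}$, $\mathbf g=\boldsymbol\psi\circ A$ and $p(\mathbf s|\mathbf u)=q(A\mathbf s|\mathbf u)$. This density is factorial by (a), and $\mathbf g$ carries it to $q$ by (b). □
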